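# A Short Proof of Universal Exact Compression of Differentially Private Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson private representation (PPR) of Liu, Chen, Özgür and Li simulates any differentially private mechanism exactly by sending one index $K$. Their main theorem bounds $\mathbb E[\log K]$ by a KL divergence plus a constant depending on a parameter $\alpha>1$. We give a short, self-contained proof with a smaller constant. Once the encoder's private exponential variables are regarded as part of the samples, PPR is an ordinary Poisson functional representation with the same index. The extra cost of privacy then appears as the divergence between a gamma and an exponential distribution, which is at most $1/(\alpha-1)$ nats. The same viewpoint gives short proofs of the privacy guarantees of PPR and strengthens one of them.

## 1 Introduction

A differentially private (DP) mechanism [2] protects data by randomizing it, and the randomized output can be much more expensive to transmit than the information it carries. Shared randomness reduces this cost: the two parties generate a common list of candidate outputs, and the encoder sends only a position in the list. The schemes in [3, 4] use this idea to simulate a mechanism approximately.

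Liu, Chen, Özgür and Li [1] achieved exact simulation with the *Poisson private representation*. If the candidates are drawn from $Q$ and the desired output distribution is $P$, their main theorem [1, Theorem 4.3] states that the transmitted index satisfies

$$
\mathbb E[\log K]\le D(P\Vert Q)+\frac{\log 3.56}{\min\{(\alpha-1)/2,\,1\}}. \tag{1}
$$

Their proof transforms the intensity of a three-dimensional Poisson process, derives the law of the selected point, and integrates twice to find a fractional moment of its arrival time. It then refills part of the process to pass from time to index, chooses the order of the moment, and bounds the gamma function numerically. We show that a change of sample space makes these calculations unnecessary.

### Our contribution

**One change of measure.** PPR can be implemented by attaching a private variable $V_i\sim\mathrm{Exp}(1)$ to each candidate $Z_i$. We observe that its selection rule is then the non-private Poisson functional representation applied to the pairs $(Z_i,V_i)$, with

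$$
\text{proposal }\; Q\times\mathrm{Exp}(1)\qquad\text{and target }\; P\times\mathrm{Gamma}(1-1/\alpha).
$$

**Exactness and compression.** Exactness follows by taking the first marginal of the target. Additivity of the KL divergence gives

$$
\mathbb E[\log K]\le D(P\Vert Q)+\log 2+\frac1{\alpha-1},
$$

which implies (1) for every $\alpha>1$. The complete proof is in Appendices A and B. It includes the required property of the Poisson functional representation, so no channel simulation result is assumed.

**Privacy.** We also reprove the four privacy theorems of [1]. One integral replaces a case analysis and an external coupling theorem. One variance identity replaces the Chernoff estimates and allows a wider range of $\alpha$.

**Notations.** Logarithms, divergences and mutual information are in nats. Bound (1) is unaffected by a change of base. We write $a_+=\max\{a,0\}$ and set $a/0=\infty$ for $a>0$. The distribution $\mathrm{Gamma}(s)$ has density $v^{s-1}e^{-v}/\Gamma(s)$ on $(0,\infty)$.

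## 2 Related Work

**Poisson private representation.** The construction and its guarantees are due to [1], and are also presented in [10]. The step-limited variant in [11] invokes (1) with its original constant. We know of no proof of (1) other than the argument of [1].

The implementation by exponential variables comes from [1], as does the observation closest to ours. Appendices D and E of [1] note that the rescaled times $T_iV_i^{1/\alpha}$ form a homogeneous Poisson process, so that PPR is a Poisson functional representation for those times. This rescaling reorders the candidates, so it does not directly control the transmitted index, and [1] uses it only for privacy. We put $V_i$ into the density ratio instead of the time, which preserves the order.

**Poisson functional representation.** This scheme was introduced by Li and El Gamal [5] and developed in [6]; see [9] for related samplers. Lemma 4.1 below is known from this line of work. The step that turns it into an overhead of $\log2$ is due to Li [7] and is also used in [1]. The Mecke equation is used to analyze the scheme in [8].

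**Couplings and stable laws.** The calculation in Appendix D is a variant of those behind the Poisson matching lemma [6] and the coupling bound of [12]. Identity (9) is the classical relation between exponential and positive stable variables [13], and the resulting logarithmic variance is also classical [14]. We derive both where they are needed.

## 3 Preliminaries

**Definition 3.1 (Differential privacy [2], metric privacy [16]).** Fix a symmetric neighbor relation on the inputs. A mechanism $P_{Z|X}$ is *$(\varepsilon,\delta)$-DP*, where $\varepsilon\ge0$ and $\delta\in[0,1]$, if

$$
P_{Z|X}(\mathcal S|x_1)\le e^{\varepsilon}P_{Z|X}(\mathcal S|x_2)+\delta
$$

for all neighbors $x_1,x_2$ and measurable $\mathcal S$. The case $\delta=0$ is called *$\varepsilon$-DP*. The mechanism is *$\varepsilon\cdot d_{\mathcal X}$-private* if the inequality holds for every pair of inputs with $(\varepsilon\, d_{\mathcal X}(x_1,x_2),0)$ in place of $(\varepsilon,\delta)$.

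We use three groups of textbook facts.

**Poisson processes.** Throughout, $T_1<T_2<\cdots$ are the points of a rate-one Poisson process on $(0,\infty)$. If $Y_i\overset{iid}\sim\mu$ are independent of these times, then $\Pi=\{(T_i,Y_i)\}_i$ is a Poisson process with intensity $\mathrm dt\,\mu(\mathrm dy)$. The *Mecke equation* [15, Theorem 4.1] says that, for measurable $F\ge0$,

$$
\mathbb E\sum_{k}F(T_k,Y_k,\Pi)=\iint \mathbb E\,F\big(t,y,\Pi\cup\{(t,y)\}\big)\,\mathrm dt\,\mu(\mathrm dy).
$$

**Exponential races.** Let $V_i\overset{iid}\sim\mathrm{Exp}(1)$, let $c_i\ge0$, and put $c=\sum_ic_i\in[0,\infty]$. Then $\Pr(\inf_iV_i/c_i\ge u)=e^{-cu}$ for $u>0$. If $0<c<\infty$, then $k$ is the unique minimizer with probability $c_k/c$.

**The digamma function.** The function $\psi=(\log\Gamma)'$ is increasing on $(0,\infty)$ and satisfies $\psi(s+1)-\psi(s)=1/s$. If $V\sim\mathrm{Gamma}(s)$, then $\mathbb E[\log V]=\psi(s)$.

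## 4 Poisson Private Representation on a Larger Space

We begin with the non-private scheme.

**Lemma 4.1 (Poisson functional representation).** *Let $\nu\ll\mu$ be probability measures, let $f=\mathrm d\nu/\mathrm d\mu$, and let $Y_i\overset{iid}\sim\mu$ be independent of $(T_i)_i$. Almost surely, $T_i/f(Y_i)$ attains its minimum $M$ at a unique index $K$. Moreover,*

$$
(M,Y_K)\sim\mathrm{Exp}(1)\times\nu,\qquad \mathbb E[\log K]\le\mathbb E\big[\log(1+Mf(Y_K))\big].
$$

**Poisson private representation [1].** Fix $\alpha>1$ and a proposal distribution $Q$. For an input $x$, let $P=P_{Z|X}(\cdot|x)$, assume $P\ll Q$, and write $r=\mathrm dP/\mathrm dQ$.

1. The two parties share $Z_1,Z_2,\ldots\overset{iid}\sim Q$.
2. The encoder independently draws $(T_i)_i$ and sends a random index $K$ with
$$
\Pr\big(K=k\,\big|\,(Z_i,T_i)_i\big)=\frac{(r(Z_k)/T_k)^\alpha}{S_r},\qquad S_r:=\sum_i\Big(\frac{r(Z_i)}{T_i}\Big)^\alpha. \tag{2}
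$$
3. The decoder outputs $Z_K$.

For $\alpha=\infty$, the encoder takes $K=\operatorname{argmin}_iT_i/r(Z_i)$.

To enlarge the space, put

$$
s:=1-\frac1\alpha,\qquad \mu:=Q\times\mathrm{Exp}(1),\qquad \nu:=P\times\mathrm{Gamma}(s).
$$

The density ratio $f=\mathrm d\nu/\mathrm d\mu$ is

$$
f(z,v)=r(z)w(v),\qquad w(v):=\frac{v^{-1/\alpha}}{\Gamma(s)}. \tag{3}
$$

**Proposition 4.2.** *Apply Lemma 4.1 to these $\mu$ and $\nu$, with $Y_i=(Z_i,V_i)$. The resulting index $K$ has the same conditional law given $(Z_i,T_i)_i$ as the PPR index. In particular, the output of PPR has distribution exactly $P$.*

Lemma 4.1 and Proposition 4.2 are proved in Appendix A. The main theorem follows from them in a few lines, given in Appendix B.

**Theorem 4.3 (Compression size of PPR).** *Let $\alpha\in(1,\infty]$ and $\Delta_\alpha:=D(\mathrm{Gamma}(1-1/\alpha)\Vert\mathrm{Exp}(1))$. For every input $x$,*

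$$
\mathbb E[\log K]\le D(P\Vert Q)+\log2+\Delta_\alpha,\qquad \Delta_\alpha\le\frac1{\alpha-1}.
$$

*In particular, (1) holds, even with $2\sqrt e<3.3$ in place of $3.56$. If $X$ is random and $Q=P_Z$, the same bounds hold with $I(X;Z)$ in place of $D(P\Vert Q)$.*

For $\alpha=2$, the value used in the experiments of [1], the overhead in (1) is about $3.66$ bits, while $\log2+\Delta_2$ is about $1.59$ bits. The smaller overhead can be substituted in the communication bounds of [1] for mean estimation and metric privacy.

A refined form of (1) is stated in [1, Theorem F.1]. We do not need it, but it follows just as quickly (Appendix C).

**Corollary 4.4 (Refined compression size).** *For every $\eta\in(0,1]\cap(0,\alpha-1)$,*

$$
\mathbb E[\log K]\le D(P\Vert Q)+\frac1\eta\log\left(1+\frac{\Gamma(1+\eta)\,\Gamma(1-\frac{1+\eta}\alpha)}{\Gamma(1-\frac1\alpha)^{1+\eta}}\right).
$$

We turn to privacy, taking $\alpha<\infty$. The privacy of PPR means that of the map from $x$ to the decoder's entire view $((Z_i)_i,K)$. The next theorem combines Theorems 4.5–4.7 of [1] and is proved in Appendix D.

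**Theorem 4.5 (Privacy of PPR).** *If $P_{Z|X}$ is $(\varepsilon,\delta)$-DP, then PPR is $(2\alpha\varepsilon,2\delta)$-DP. In particular, $\varepsilon$-DP gives $2\alpha\varepsilon$-DP. If $P_{Z|X}$ is $\varepsilon\cdot d_{\mathcal X}$-private, then PPR is $2\alpha\varepsilon\cdot d_{\mathcal X}$-private.*

Half of the exponent $2\alpha\varepsilon$ comes from the normalizer $S_r$. When $\alpha$ is near $1$, $\log S_r$ is nearly constant, and this half can be traded for a small increase in $\delta$. The proof is in Appendix E.

**Theorem 4.6 (Tighter privacy of PPR).** *If $P_{Z|X}$ is $(\varepsilon,\delta)$-DP, then for every $\tilde\varepsilon>0$, PPR is*

$$
\Big(\alpha\varepsilon+\tilde\varepsilon,\ \ \alpha\delta+\frac{\pi^2(\alpha^2-1)}{6\tilde\varepsilon}\Big)\text{-DP}.
$$

*In particular, it is $(\alpha\varepsilon+\tilde\varepsilon,\,2(\delta+\tilde\delta))$-DP whenever $\tilde\varepsilon\in(0,1]$, $\tilde\delta\in(0,1/3]$ and $\alpha\le1+\tilde\delta\tilde\varepsilon/2$.*

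This contains [1, Theorem 4.8], which reaches the second conclusion under the stronger assumption $\alpha\le1+e^{-4.2}\tilde\delta\tilde\varepsilon^2/\log(1/\tilde\delta)$.

## 5 Limitations

Only the analysis is new. The encoder is that of [1], and its running time is unchanged. We do not claim that the constants in Theorems 4.3 and 4.6 are optimal, although the remark in Appendix B shows that the first bound of Theorem 4.3 is always within $1+\log2$ nats of the true value.

## 6 Conclusion

PPR is the Poisson functional representation of a product distribution whose second coordinate stays with the encoder. This identification gives exactness and the compression bound together, and it shortens the privacy analysis. It would be interesting to know whether other distributions for the second coordinate give a better trade-off between privacy and communication.

## Appendix A: Proofs of Lemma 4.1 and Proposition 4.2

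**Proof of Lemma 4.1.** Give the point $(t,y)$ the score $t/f(y)$, and say that it *wins* if every other point has a strictly larger score. At most one point wins, and a point with $f(y)=0$ never does. The region $A_m=\{(t,y):t\le mf(y)\}$ of scores at most $m$ has intensity measure $\int mf\,\mathrm d\mu=m$.

Add to $\Pi$ a point $(mf(y),y)$ with $f(y)>0$. It wins exactly when $\Pi$ has no point in $A_m$, an event of probability $e^{-m}$. On that event its index is $1+N_{m,y}$, where $N_{m,y}$ counts the points of $\Pi$ that lie outside $A_m$ and arrive before time $mf(y)$. This count is independent of the event, since the two regions are disjoint, and $\mathbb E[N_{m,y}]\le mf(y)$.

The substitution $t=mf(y)$ turns $\mathrm dt\,\mu(\mathrm dy)$ on $\{f>0\}$ into $\mathrm dm\,\nu(\mathrm dy)$. The Mecke equation therefore gives, for measurable $\phi\ge0$,

$$
\mathbb E\sum_k\mathbf 1\{k\text{ wins}\}\,\phi\Big(\frac{T_k}{f(Y_k)},Y_k,k\Big)
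=\iint e^{-m}\,\mathbb E\big[\phi(m,y,1+N_{m,y})\big]\,\mathrm dm\,\nu(\mathrm dy).
$$

Taking $\phi=1$ shows that a winner exists almost surely. Taking $\phi=\phi(m,y)$ gives the law of $(M,Y_K)$. Taking $\phi=\log k$ gives the last claim, because $\mathbb E[\log(1+N_{m,y})]\le\log(1+mf(y))$ by Jensen's inequality. ∎

**Proof of Proposition 4.2.** If $\alpha=\infty$, then $w=1$ and the two selection rules coincide. Otherwise let $c_i=(r(Z_i)/T_i)^\alpha$. By (3),

$$
\frac{V_i}{c_i}=\Big(\frac{1}{\Gamma(s)}\cdot\frac{T_i}{f(Z_i,V_i)}\Big)^{\alpha}. \tag{4}
$$

Given $(Z_i,T_i)_i$, the index $K$ is thus the winner of an exponential race with rates $c_i$. The minimum of (4) is almost surely positive and finite by Lemma 4.1, so $0<S_r<\infty$ almost surely. Hence $K=k$ with conditional probability $c_k/S_r$, which is (2). In both cases $(Z_K,V_K)\sim\nu$, so $Z_K\sim P$. ∎

## Appendix B: Proof of Theorem 4.3

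We may assume $D(P\Vert Q)<\infty$. Realize $K$ as in Proposition 4.2. We have $\mathbb E[M]=1$ and $\mathbb E[1/f(Y_K)]=\mu(f>0)\le1$. By Lemma 4.1 and Jensen's inequality,

$$
\mathbb E[\log K]\le\mathbb E[\log f(Y_K)]+\mathbb E\Big[\log\Big(M+\frac1{f(Y_K)}\Big)\Big]\le D(\nu\Vert\mu)+\log2.
$$

Both $\mu$ and $\nu$ are products, so $D(\nu\Vert\mu)=D(P\Vert Q)+\Delta_\alpha$. By (3), $\Gamma(1)=1$ and the monotonicity of $\psi$,

$$
\begin{aligned}
\Delta_\alpha&=-\log\Gamma(s)-(1-s)\psi(s)=\int_s^1\big(\psi(u)-\psi(s)\big)\,\mathrm du\\
&\le(1-s)\big(\psi(s+1)-\psi(s)\big)=\frac{1-s}s=\frac1{\alpha-1}.
\end{aligned}
$$

To obtain (1), let $\theta=\min\{(\alpha-1)/2,1\}$. Then

$$
\log2+\frac1{\alpha-1}\le\frac{\log2}\theta+\frac1{2\theta}=\frac{\log(2\sqrt e)}\theta.
$$

For a random input, average over $X$ and use $\mathbb E[D(P_{Z|X}(\cdot|X)\Vert P_Z)]=I(X;Z)$. ∎

**Remark.** Enlarging the space loses at most a constant. For every $k$ and measurable $B$, we have $\Pr(K=k,\,Y_K\in B)\le\Pr(Y_k\in B)=\mu(B)$. Thus $\Pr(K=k\mid Y_K)\le1/f(Y_K)$, and so $\Pr(K\le uf(Y_K))\le u$ for all $u>0$. It follows that $\mathbb E[\log(K/f(Y_K))]\ge\int_0^1\log u\,\mathrm du=-1$, that is,

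$$
\mathbb E[\log K]\ge D(P\Vert Q)+\Delta_\alpha-1.
$$

## Appendix C: Proof of Corollary 4.4

Assume again that $D(P\Vert Q)<\infty$. By Lemma 4.1, the variables $M\sim\mathrm{Exp}(1)$, $Z_K\sim P$ and $V_K\sim\mathrm{Gamma}(s)$ are independent. Put $R=r(Z_K)$ and $U=Mw(V_K)$. Since $\mathbb E[1/R]\le1$, Jensen's inequality given $U$ yields

$$
\mathbb E[\log K]\le\mathbb E[\log R]+\mathbb E[\log(R^{-1}+U)]\le D(P\Vert Q)+\mathbb E[\log(1+U)].
$$

As $(1+U)^\eta\le1+U^\eta$, the last term is at most $\eta^{-1}\log(1+\mathbb E[U^\eta])$. Finally,

$$
\mathbb E[U^\eta]=\mathbb E[M^\eta]\,\mathbb E[w(V_K)^\eta]=\Gamma(1+\eta)\,\frac{\Gamma(s-\eta/\alpha)}{\Gamma(s)^{1+\eta}},
$$

and $s-\eta/\alpha=1-(1+\eta)/\alpha>0$. ∎

## Appendix D: Proof of Theorem 4.5

Fix neighbors $x_1,x_2$ with density ratios $r_1,r_2$, and let $p_j(k)$ be the probability (2) for $r=r_j$. To prove the $(\varepsilon',\delta')$-DP inequality for this pair, it suffices to find nonnegative functions $q(k)$ of $(Z_i,T_i)_i$ with

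$$
q(k)\le p_1(k),\qquad q(k)\le e^{\varepsilon'}p_2(k),\qquad \mathbb E\sum_kq(k)\ge1-\delta'. \tag{5}
$$

Indeed, for an event $\mathcal S$ and $\mathcal K=\{k:((Z_i)_i,k)\in\mathcal S\}$, we then have

$$
\mathbb E\sum_{k\in\mathcal K}p_1(k)\le\mathbb E\sum_{k\in\mathcal K}q(k)+\mathbb E\sum_k\big(p_1(k)-q(k)\big)\le e^{\varepsilon'}\,\mathbb E\sum_{k\in\mathcal K}p_2(k)+\delta'.
$$

Let $\ell=\min\{r_1,e^\varepsilon r_2\}$ and $h=\max\{r_1,e^{-\varepsilon}r_2\}$. Apply the DP inequality to the set $\{r_1>e^\varepsilon r_2\}$, and with the inputs exchanged to $\{r_2>e^\varepsilon r_1\}$. This gives

$$
\int\ell\,\mathrm dQ\ge1-\delta,\qquad\int h\,\mathrm dQ\le1+\delta. \tag{6}
$$

Define

$$
q(k)=\frac{a_k}{a_k+b_k},\qquad a_k=\Big(\frac{\ell(Z_k)}{T_k}\Big)^\alpha,\qquad b_k=\sum_{i\ne k}\Big(\frac{h(Z_i)}{T_i}\Big)^\alpha. \tag{7}
$$

This ratio increases with $a_k$ and decreases with $b_k$. Hence $\ell\le r_1\le h$ gives $q\le p_1$. Likewise, $\ell\le e^\varepsilon r_2$ and $h\ge e^{-\varepsilon}r_2$ give $q\le e^{2\alpha\varepsilon}p_2$.

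By the exponential race, $q(k)$ is the conditional probability, given $(Z_i,T_i)_i$, that

$$
\frac{T_k}{\ell(Z_k)w(V_k)}<\frac{T_i}{h(Z_i)w(V_i)}\quad\text{for all }i\ne k. \tag{8}
$$

A point added with mark $(z,v)$ at time $m\,\ell(z)w(v)>0$ satisfies (8) exactly when $\Pi$ has no point in $\{(t',z',v'):t'\le m\,h(z')w(v')\}$. This region has measure $m\int h\,\mathrm dQ$. The Mecke equation, with the substitution $t=m\,\ell(z)w(v)$, now gives

$$
\mathbb E\sum_kq(k)=\int\ell\,\mathrm dQ\int_0^\infty e^{-m\int h\,\mathrm dQ}\,\mathrm dm=\frac{\int\ell\,\mathrm dQ}{\int h\,\mathrm dQ}\ge\frac{1-\delta}{1+\delta}\ge1-2\delta.
$$

Thus (5) holds with $(\varepsilon',\delta')=(2\alpha\varepsilon,2\delta)$. For metric privacy, apply the same argument to each pair of inputs with $(\varepsilon\,d_{\mathcal X}(x_1,x_2),0)$ in place of $(\varepsilon,\delta)$. ∎

## Appendix E: Proof of Theorem 4.6

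Given $(Z_i,T_i)_i$, the minimum of (4) is exponential with rate $S_r$. It can therefore be written as $\xi/S_r$, where $\xi\sim\mathrm{Exp}(1)$ is independent of $S_r$. The same minimum equals $(M/\Gamma(s))^\alpha$, so

$$
\log\xi-\log S_r=\alpha\log M-\alpha\log\Gamma(s). \tag{9}
$$

Both $\xi$ and $M$ are $\mathrm{Exp}(1)$, and the logarithm of such a variable has variance $\pi^2/6$. Hence $\log S_r$ is square integrable and its mean does not depend on $r$. By the independence of $\xi$ and $S_r$, its variance is

$$
\sigma^2:=(\alpha^2-1)\pi^2/6.
$$

Keep the notation of Appendix D and set $L=\log(S_{r_2}/S_{r_1})$. This is a difference of two variables with the same mean and with variance $\sigma^2$, so $\mathbb E[L^2]\le4\sigma^2$. With $a_k$ as in (7), now take

$$
q(k)=\min\{1,e^{\tilde\varepsilon-L}\}\,\frac{a_k}{S_{r_1}}.
$$

Then $q\le p_1$ because $\ell\le r_1$, and $q\le e^{\alpha\varepsilon+\tilde\varepsilon}p_2$ because $\ell\le e^\varepsilon r_2$.

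The total $\sum_kq(k)$ is the product of $\min\{1,e^{\tilde\varepsilon-L}\}$ and $\sum_ka_k/S_{r_1}$, both of which lie in $[0,1]$. For the first factor,

$$
\mathbb E\big[1-\min\{1,e^{\tilde\varepsilon-L}\}\big]\le\mathbb E[(L-\tilde\varepsilon)_+]\le\frac{\mathbb E[L^2]}{4\tilde\varepsilon}\le\frac{\sigma^2}{\tilde\varepsilon}.
$$

For the second, note that $a_k/S_{r_1}=p_1(k)\,(\ell(Z_k)/r_1(Z_k))^\alpha$, read as $0$ when $r_1(Z_k)=0$. Exactness (Proposition 4.2), Jensen's inequality and (6) give

$$
\mathbb E\sum_k\frac{a_k}{S_{r_1}}=\mathbb E_{Z\sim P_{Z|X}(\cdot|x_1)}\Big[\Big(\frac{\ell(Z)}{r_1(Z)}\Big)^\alpha\Big]\ge(1-\delta)^\alpha\ge1-\alpha\delta.
$$

Since $1-ab\le(1-a)+(1-b)$ for $a,b\in[0,1]$, condition (5) holds with $\varepsilon'=\alpha\varepsilon+\tilde\varepsilon$ and $\delta'=\alpha\delta+\sigma^2/\tilde\varepsilon$. This proves the first claim.

Under the assumptions of the second claim, $\alpha\le7/6$. Therefore $\alpha\delta\le2\delta$ and

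$$
\frac{\sigma^2}{\tilde\varepsilon}=\frac{\pi^2}6(\alpha+1)\frac{\alpha-1}{\tilde\varepsilon}\le\frac{\pi^2}6\cdot\frac{13}6\cdot\frac{\tilde\delta}2<2\tilde\delta.
$$

This completes the proof. ∎
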